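# Sample Complexity of Reinforcement Learning using Softmax-Gated Model Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Modi, Jiang, Tewari and Singh showed that a mixture of $K$ known simulators can be learned from polynomially many episodes when the mixture weights are linear in $d$ given features. They left richer classes of weights open. We show that their guarantee fails for softmax weights, even when all logits lie in $[-1,1]$. For every $\gamma<1/4$, reaching constant accuracy with $\mathrm{poly}(d)$ simulators can require $\exp(d^\gamma)$ episodes. We also determine the critical exponent: a sample complexity of $\exp(d^\alpha)\,\mathrm{poly}(d,K,H,1/\epsilon)$ is achievable for every $\alpha>1/3$ and for no $\alpha<1/3$. For logits bounded by $d^\beta$, with $-1/2<\beta<1$, the critical exponent is $(1+2\beta)/3$. Finally, if the exponential in the softmax is replaced by another smooth positive function, polynomial sample complexity holds exactly when that function is a polynomial.

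## 1 INTRODUCTION

An agent often has several simulators of its environment, each reliable in different situations. It can then mix them with state-dependent weights and use real interactions only to learn those weights. Modi et al. (2020) gave this approach a guarantee. For weights that are linear in $d$ features, their algorithm finds an $\epsilon$-optimal policy from $\widetilde O(d^3K^2H^2/\epsilon^2)$ episodes, where $K$ is the number of simulators and $H$ is the horizon. The bound does not involve the numbers of states and actions.

Linear weights are restrictive, and Modi et al. close by proposing the study of richer convex combinations. The first candidate is the softmax of a linear function, the standard gate for mixtures of experts (Jacobs et al., 1991). It has the same number of parameters as the linear class. With bounded logits it is smooth and never saturates, and every weight stays within a constant factor of $1/K$. *Can an ensemble with such a gate still be learned from polynomially many episodes?*

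We show that it cannot, and we determine the cost. If the dependence on $K$, $H$ and $1/\epsilon$ is to remain polynomial, the dependence on $d$ must be stretched exponential, with critical exponent $1/3$. In the hard instance the simulators cancel one another, to exponential precision, at every action except the optimal one. The matching upper bound comes from a modified version of the algorithm of Modi et al. We also identify all smooth gates for which a polynomial guarantee survives.

**Outline.** Section 2 defines gated ensembles and Section 3 reviews earlier work. Section 4 presents the hard instance, the algorithm and the results for softmax. Section 5 treats other gates, and Section 6 concludes.

## 2 SETTING AND NOTATION

We consider episodic MDPs with horizon $H$, rewards in $[0,1]$, and finite but arbitrarily large state and action spaces. The learner knows $K$ *base models*, which differ only in their transition kernels $P^k$ and reward distributions $R^k$. It also knows a feature map $\phi:\mathcal S\times\mathcal A\to\Delta_{d-1}$, where $\Delta_{d-1}$ is the probability simplex in $\mathbb R^d$.

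**Definition 2.1 (Gated ensemble).** Fix a logit bound $B>0$ and a gate $g:[-B,B]\to(0,\infty)$. Let
$$\mathcal W_B=\{W\in\mathbb R^{K\times d}:\ \|W\phi(s,a)\|_\infty\le B\text{ for all }(s,a)\}.$$
For $W\in\mathcal W_B$, the model $M(W)$ is given by
$$\omega^W_k(s,a)=\frac{g([W\phi(s,a)]_k)}{\sum_{j}g([W\phi(s,a)]_j)},\qquad P^W=\sum_k\omega_k^WP^k,\qquad R^W=\sum_k\omega^W_kR^k .$$

The environment is $M^*=M(W^*)$ for an unknown $W^*\in\mathcal W_B$, so there is no approximation error.

**Example 2.2 (Affine gate).** If $g$ is affine, the weights are normalized linear scores. Modi et al. use nonnegative linear scores that already sum to one.

**Example 2.3 (Softmax gate).** If $g(z)=e^z$ and $B=1$, every weight lies in $[e^{-2}/K,\ e^2/K]$.

**Goal.** Given $\epsilon\in(0,1]$ and a budget of episodes, the learner must return a policy whose value in $M^*$ is within $\epsilon$ of optimal, with probability at least $1-\delta$. Where $\delta$ is omitted, it is $1/3$. Our lower bounds apply to all algorithms, and their instances have total reward in $[0,1]$, as Modi et al. assume.

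**Further Notations.** We write $\pi_W$, $V_{W,h}$ and $v_W$ for the greedy optimal policy, the optimal value function at step $h$, and the optimal expected return of $M(W)$, with $V_{W,H+1}=0$. An *exponential sum* is a function $z\mapsto\sum_kc_ke^{\langle w_k,z\rangle}$ with real $c_k$ and $w_k$. Its *mass* is $\sum_k|c_k|$. The all-ones vector is $\mathbf 1$.

## 3 RELATED WORK

**Linear mixture MDPs.** The bound of Modi et al. has been sharpened and generalized, for example by Ayoub et al. (2020) and Zhou and Gu (2022). The explicit polynomial rates in that line of work concern kernels that are linear in the unknown parameter. We ask how far linearity itself can be relaxed.

**Multinomial logistic models.** Softmax models admit regret bounds polynomial in the dimension and a curvature constant, both in bandits (Amani and Thrampoulidis, 2021; Boudart et al., 2025) and in MDPs (Hwang and Oh, 2023). There the learner observes the outcome that the softmax selects. In an ensemble, the softmax selects a simulator and only that simulator's output is observed. We show that this difference has a stretched exponential cost.

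**Nonlinear bandits.** Dong et al. (2021) and Li et al. (2022) prove exponential lower bounds on sample complexity and eluder dimension for ReLU classes. These rely on the flat part of the ReLU, which a softmax with bounded logits does not have.

The closest results for smooth classes are the $\widetilde\Omega(d^p)$ bounds for ridge functions that vanish to order $p$ (Huang et al., 2021; Rajaraman et al., 2023). Statistical query bounds for shallow networks likewise cancel low-order terms (Goel et al., 2020; Diakonikolas et al., 2020). We borrow this idea in Section 5, but it does not give our main theorem. A unit-mass sum $\sum_kc_ke^{w_kx}$ with $|w_k|\le1$ that vanishes to order $p$ at zero is at most $e/p!$ on $[-1,1]$. At constant accuracy, this route therefore gives only a polynomial bound.

**Misspecified linear models.** Du et al. (2020) use nearly orthogonal features to show that a small approximation error can force exponential sample complexity. Lattimore et al. (2020) analyze the associated square-root amplification of the error, which also drives our upper bound. Weisz et al. (2021) obtain hardness under exactly linear optimal values by using the dynamics over many steps. We also start from nearly orthogonal features, but our instance is exactly realizable and has one step. The gate itself supplies the cancellation that misspecification provides in Du et al.

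## 4 CONSTRUCTION, ALGORITHM AND MAIN RESULTS

We first explain the hard instance and the algorithm informally, and then state the guarantees. Complete proofs are in Appendix A.

The hard instance has one state and $H=1$. Base model $k$ is a coin of known bias $1/2+c_k$, regardless of the action. An action with logits $z_1,\dots,z_K$ then has mean reward
$$\frac12+\frac{\sum_kc_ke^{z_k}}{\sum_ke^{z_k}} .$$
We want the numerator to be large at one hidden action and exponentially small at all others.

Give the actions nearly orthogonal unit vectors, and let $x$ be the inner product between the chosen and hidden vectors. Then $x=1$ at the hidden action and $x$ is small elsewhere. These small values still leak too much information, so we must cancel them.

With tensor features, $y=x-x^2$ is also linear in the features. It is small at *every* action, including the hidden one, where it is zero. At all other actions, $x$ equals the small root $\zeta(y)=(1-\sqrt{1-4y})/2$ of this quadratic equation. At the hidden action it equals the other root. Thus
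$$e^x-e^{\zeta(y)}$$
is $e-1$ at the hidden action and exactly zero elsewhere.

Since $y$ is uniformly small, large multiples of $y$ are admissible logits. Exponentials with frequencies $O(m)$ can reproduce the first $m$ Taylor coefficients of $e^{\zeta(y)}$ with constant mass. The leak then falls to $e^{-\Omega(m)}$, while the reward gap stays constant.

Two refinements give the optimal exponent. First, tensor squaring wastes dimensions, so we use instead the identity
$$(u_1v_1)(u_2v_2)\cdots(u_\nu v_\nu)=u_1\,(v_1u_2)\cdots(v_{\nu-1}u_\nu)\,v_\nu .$$
Here $u_k$ and $v_k$ are inner products in dimensions $n^{\nu+1-k}$ and $n^k$. Every factor is an inner product in dimension $n^\nu$ or $n^{\nu+1}$, and these dimensions have nearly equal logarithms when $\nu$ is large. The two sides have different numbers of factors, which again puts the hidden action on a separate root.

Second, we multiply $\ell$ independent copies of the construction. This gives a lower bound of about $2^{m\ell}$ with roughly $m^4\ell^3/B^2$ features.

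For the upper bound, write the weights as normalized scores, $\omega_k^W\propto\Gamma_k(W\phi)$. For softmax we take $\Gamma_k(z)=e^{B+z_k}$. Algorithm 1 follows the optimistic elimination scheme of Modi et al., with a different test statistic. The statistic normalizes every candidate $W$ by the scores of the *current* model $W_t$. It has mean zero at $W^*$ and is linear in the candidate's scores, so only the scores need to be approximated by polynomials.

> **Algorithm 1: Elimination for Gated Ensembles**
>
> **Input:** accuracy $\epsilon$, tolerance $\eta$, batch size $n_{\rm ep}$, iteration limit $T$.
>
> Set $\mathcal C_0=\mathcal W_B$. For $t=1,\dots,T$:
>
> 1. Choose $W_t\in\arg\max_{W\in\mathcal C_{t-1}}v_W$ and run $\pi_{W_t}$ for $n_{\rm ep}$ episodes.
> 2. For each episode, with $\phi_h=\phi(s_h,a_h)$, define
> $$e_{h,k}=\mathbb E_{M_k}[r+V_{W_t,h+1}(s')\mid s_h,a_h]-r_h-V_{W_t,h+1}(s_{h+1}),$$
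> $$\xi_t(W)=\sum_{h=1}^H\frac{\sum_k\Gamma_k(W\phi_h)\,e_{h,k}}{\sum_k\Gamma_k(W_t\phi_h)} .$$
> Let $\widehat S_t(W)$ be the average of $\xi_t(W)$ over the batch.
> 3. If $\widehat S_t(W_t)\le3\epsilon/4$, return $\pi_{W_t}$.
> 4. Set $\mathcal C_t=\{W\in\mathcal C_{t-1}:|\widehat S_t(W)|\le\eta\}$.

**Theorem 4.1 (Lower bound for softmax).** Fix $\beta\in\mathbb R$, $\gamma_1\ge0$ and $\gamma_2>0$ with
$$\beta<\gamma_1+\gamma_2\qquad\text{and}\qquad3\gamma_1+4\gamma_2<1+2\beta .$$
There is a constant $C$ such that, for all large $d$, there are an accuracy $\epsilon\geq d^{-Cd^{\gamma_1}}$ and a softmax ensemble with $d$ features, $H=1$, $B=d^\beta$ and $K\le d^{Cd^{\gamma_1}}$ on which every algorithm needs at least
$$\tfrac14\,2^{\,d^{\gamma_1+\gamma_2}}$$
episodes. If $\gamma_1=0$ and $\beta\ge0$, then $\epsilon$ does not depend on $d$.

**Theorem 4.2 (PAC bound for Algorithm 1).** Fix $\beta\in\mathbb R$ and $\alpha\in[0,1)$ with $3\alpha>1+2\beta$. There is a constant $C$ such that, for all large $d$, Algorithm 1 with suitable inputs learns every softmax ensemble with $B=d^\beta$ from at most
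$$\big(d^{\,d^\alpha}KH/\epsilon\big)^C\log(2/\delta)$$
episodes. In particular, the sample complexity is polynomial when $\beta<-1/2$.

Taking $\beta=\gamma_1=0$ in Theorem 4.1 gives the first corollary.

**Corollary 4.3 (Hardness at constant accuracy).** For every $\gamma<1/4$ there is a constant $\epsilon>0$ such that, for all large $d$, some softmax ensemble with $B=H=1$ and $K=\mathrm{poly}(d)$ requires $\exp(d^\gamma)$ episodes.

**Corollary 4.4 (Critical exponent).** Let $B=d^\beta$ with $-1/2<\beta<1$, and put $\alpha^*=(1+2\beta)/3$. Softmax ensembles admit a sample complexity bound of the form $\exp(d^\alpha)\,\mathrm{poly}(d,K,H,1/\epsilon)$ for every $\alpha>\alpha^*$ and for no $\alpha<\alpha^*$.

*Proof.* For $\alpha>\alpha^*$, apply Theorem 4.2 with an exponent strictly between $\alpha^*$ and $\min\{\alpha,1\}$.

For $\alpha<\alpha^*$, note that $\alpha^*>\max\{\beta,0\}$. Take $\gamma_1=\alpha^*-2\gamma_2$, with $\gamma_2>0$ so small that $\gamma_1>0$ and $\gamma_1+\gamma_2>\max\{\alpha,\beta\}$. On the instances of Theorem 4.1, the proposed bound is $\exp(d^\alpha+O(d^{\gamma_1}\log d))$. For large $d$ this is below the lower bound. ∎

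**Two actions suffice.** As in the tree constructions of Modi et al., we can place the $2^L$ actions of a hard instance at the leaves of a deterministic binary tree. Internal nodes receive zero reward and the uniform feature vector, whose logits are zero in our construction. Each episode tests one leaf. The lower bounds therefore also hold with $|\mathcal A|=2$ and $H=L+1\le d$.

**Comparison to observed gates.** Suppose that, in the instances of Corollary 4.3, the learner also saw which base model was drawn. It could choose at most $d$ actions whose features span maximal volume, so that every feature vector is a combination of theirs with coefficients in $[-1,1]$. All weights are at least $e^{-2}/K$, so polynomially many samples estimate each $\log(\omega_k/\omega_1)$ at these actions to within $\epsilon/(8d)$. These log ratios are linear in $\phi$, so every mean reward is then determined to within $\epsilon/2$. The hardness thus comes from not seeing which simulator acted.

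## 5 OTHER GATES

We now ask which gates retain a polynomial guarantee.

**Theorem 5.1.** Let $B=1$ and let $g$ be positive and infinitely differentiable on $[-1,1]$. Constants may depend on $g$.

1. If $g$ is a polynomial, then $\mathrm{poly}(d,K,H,1/\epsilon)$ episodes suffice.
2. If $g$ is not a polynomial, then for every fixed $K\ge2$ there is an $\epsilon>0$ for which $\Omega((d/\log d)^{K-1})$ episodes are necessary. This holds with $H=1$ and all entries of $W^*$ in $[-1,1]$.
3. If $g$ is rational, then $(d+1)^{O(K)}\mathrm{poly}(H,1/\epsilon)$ episodes suffice.

Hence a polynomial guarantee holds exactly for polynomial gates. For all other rational gates, the exponent of $d$ is $\Theta(K)$.

*Proof.* Parts 1 and 3 follow from Proposition A.7 with zero approximation error. For part 1, take $\Gamma_k(z)=g(z_k)/\min g$. For part 3, write $g=g_1/g_2$ with polynomials positive on $[-1,1]$, and take $\Gamma_k(z)=C^Kg_1(z_k)\prod_{j\ne k}g_2(z_j)$ for a large constant $C$. These scores give the same weights, have degree $O(K)$, and satisfy the hypotheses with $\kappa=e^{O(K)}$.

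For part 2, put $p=K-1$. Since $g$ is not a polynomial, $g^{(p)}$ has no zero on some interval $[z_0-p\tau,z_0+p\tau]\subseteq[-1,1]$ with $\tau>0$. Let
$$f(x)=\sum_{k=0}^pc_k\,g(z_0+k\tau x),\qquad c_k=\pm2^{-p-1}(-1)^{p-k}\binom pk .$$
By the mean value theorem for finite differences, $|f(x)|=O(|x|^p)$ on $[-1,1]$ and $f(1)\neq0$. Choose the common sign so that $f(1)>0$, and let base model $k$ be a coin of bias $1/2+c_k$.

Put $d_0=\lfloor d/2\rfloor$. Hoeffding's inequality and a union bound give $d^p$ vectors $\psi_j\in\{\pm1\}^{d_0}$ such that $x_{ij}=\langle\psi_i,\psi_j\rangle/d_0$ satisfies $|x_{ij}|=O(\sqrt{\log d/d})$ for $i\ne j$. Give action $j$ the feature vector $(\mathbf 1+\psi_j,\mathbf 1-\psi_j)/(2d_0)$, and let row $k$ of $W_i$ be $z_0\mathbf 1+k\tau(\psi_i,-\psi_i)$. Under $W_i$, action $j$ has mean reward
$$\frac12+\frac{f(x_{ij})}{\sum_kg(z_0+k\tau x_{ij})}.$$
Lemma A.1 now applies with a constant $\Delta$ and $\eta=O((\log d/d)^{p/2})$. ∎

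## 6 CONCLUSION

Among smooth gates, the polynomial guarantee for linearly combined ensembles extends exactly to the polynomial ones. For softmax with constant-size logits, the critical exponent of the stretched exponential dependence on $d$ is $1/3$.

Several questions remain. If $K$ and $1/\epsilon$ are restricted to be polynomial in $d$, our bounds place the exponent only between $1/4$ and $1/3$. Theorem 4.1 bounds the logits but uses matrices with polynomially large entries. For entries in $[-1,1]$, we prove only the superpolynomial bound of Theorem 5.1. We also do not know whether softmax has polynomial sample complexity for each fixed $K\ge3$. Finally, Algorithm 1 is not computationally efficient.

## A Proofs of the main results

### A.1 Key lemmas for the lower bound

We begin with a standard bound for finding a hidden action.

**Lemma A.1 (Hidden action).** Consider $N$ Bernoulli bandits on the action set $[N]$. In bandit $i$, action $i$ has mean at least $1/2+\Delta$, and every other action has mean within $\eta\le\Delta/4$ of $1/2$. If an algorithm using $T$ samples returns a $\Delta/4$-optimal policy with probability at least $2/3$ in each bandit, then
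$$T\ge\min\{N/3-1,\ 1/(18\eta^2)\}.$$

*Proof.* A $\Delta/4$-optimal policy plays $i$ with probability at least $2/3$, so we may assume the algorithm names $i$. Let $\mathbb P_i$ be the law of the interaction in bandit $i$. Let $\mathbb P_i'$ be the law after all other means are changed to $1/2$, and $\mathbb P_0$ the law when every mean is $1/2$.

The chain rule gives $\mathrm{KL}(\mathbb P_i\|\mathbb P'_i)\le4T\eta^2$, so their total variation distance is at most $\eta\sqrt{2T}$. The event that $i$ is played or named has the same probability under $\mathbb P'_i$ and $\mathbb P_0$. Under $\mathbb P_0$, these probabilities sum over $i$ to at most $T+1$. Averaging over $i$ gives
$$2/3\le(T+1)/N+\eta\sqrt{2T},$$
and one of the two terms is at least $1/3$. ∎

The next lemma uses the coefficient inequality of Markov (1892): a real polynomial $q$ of degree at most $m$ satisfies $|q^{(j)}(0)|\le m^j\max_{[-1,1]}|q|$ for every $j\geq0$.

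**Lemma A.2 (Approximation with bounded mass).** Let $f$ be holomorphic near the polydisc $\{y\in\mathbb C^p:\|y\|_\infty\le\rho\}$, bounded by $M$ on it, and real at real points. For an integer $m\ge1$, put $\lambda=2pm/\rho$. There is a sum
$$\tilde f(y)=\sum_kc_ke^{\lambda\langle t_k,y\rangle},\qquad t_k\in[-1,1]^p,$$
with at most $m^p+1$ terms and mass at most $2M$, such that $\tilde f(0)=f(0)$ and
$$|\tilde f(y)-f(y)|\le4M\,(e\lambda\|y\|_1/m)^m\,e^{\lambda\|y\|_1}\qquad\text{whenever }\|y\|_1\le\rho/2 .$$

*Proof.* Write $f(y)=\sum_\mu f_\mu y^\mu$. The coefficients are real, and Cauchy's estimate gives $|f_\mu|\le M\rho^{-|\mu|}$.

Equip the real polynomials of total degree less than $m$ with the supremum norm on $[-1,1]^p$. On this space, whose dimension is at most $m^p$, define
$$\Lambda q=\sum_{|\mu|<m}f_\mu\lambda^{-|\mu|}\,\partial^\mu q(0).$$
Markov's inequality, applied one variable at a time, gives $|\partial^\mu q(0)|\le m^{|\mu|}\|q\|$. Hence
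$$\|\Lambda\|\le M\sum_\mu(2p)^{-|\mu|}=M\big(1-\tfrac1{2p}\big)^{-p}\le2M .$$

The dual unit ball is the convex hull of the point evaluations and their negatives. By Carathéodory's theorem, $\Lambda q=\sum_kc_kq(t_k)$ with at most $m^p+1$ points and $\sum_k|c_k|\le2M$. Use these to define $\tilde f$. Taking $q(t)=t^\mu$ shows that $f$ and $\tilde f$ have the same Taylor coefficients of degree less than $m$.

Put $u=\|y\|_1\le\rho/2$. The Taylor remainder of $f$ is at most $M\sum_{j\ge m}(u/\rho)^j\le2M(u/\rho)^m$. That of $\tilde f$ is at most $2M(\lambda u)^me^{\lambda u}/m!$. The claim follows from $1/\rho\le\lambda/m$ and $m!\ge(m/e)^m$. ∎

We now construct the cancelling sum. Call $z=(p_1,\dots,p_\nu,q_0,\dots,q_\nu)\in\mathbb R^{2\nu+1}$ *balanced* if $\prod_{i=1}^\nu p_i=\prod_{i=0}^\nu q_i$.

**Lemma A.3 (Cancellation).** Let $\nu,m\ge1$ be integers, let $0<\tau\le1/\nu$, and put $\sigma(z)=65\nu^3m\|z\|_1$. There is an exponential sum $G(z)=\sum_kc_ke^{\langle w_k,z\rangle}$ on $\mathbb R^{2\nu+1}$, with at most $(\nu+1)(m^{2\nu}+1)$ terms and mass at most $2\cdot3^\nu$, such that:

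1. $|\langle w_k,z\rangle|\le\sigma(z)$ for all $k$ and $z$, and $0\le\langle w_k,\mathbf 1\rangle\le\nu\tau$;
2. $G(\mathbf 1)\ge\tau^\nu$;
3. $|G(z)|\le4\cdot3^\nu\,(e\sigma(z)/m)^m\,e^{\sigma(z)}$ for every balanced $z$.

*Proof.* Use the linear coordinates
$$x=q_0,\qquad y=(p_1-x,\dots,p_\nu-x,\ q_1-x,\dots,q_\nu-x).$$
Then $\|y\|_1\le2\nu\|z\|_1$, and $z=\mathbf 1$ corresponds to $(x,y)=(1,0)$. The vector $z$ is balanced exactly when $F(x,y)=0$, where
$$F(\zeta,y)=\prod_{i=1}^\nu(\zeta+y_i)-\zeta\prod_{i=1}^\nu(\zeta+y_{\nu+i}).$$

We isolate the small roots of $F$, as in the proof of the Weierstrass preparation theorem. Put $\rho=1/(8\nu)$, and let $y$ be complex with $\|y\|_\infty\le\rho$. On $|\zeta|=1/2$, the two terms of $F$ have moduli at least and at most, respectively,
$$2^{-\nu}\big(1-\tfrac1{4\nu}\big)^\nu\ge\tfrac34\,2^{-\nu}\qquad\text{and}\qquad\tfrac12e^{1/4}\,2^{-\nu}<\tfrac34\,2^{-\nu}.$$
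By Rouché's theorem, $F(\cdot,y)$ has exactly $\nu$ roots $\zeta_1(y),\dots,\zeta_\nu(y)$ in $|\zeta|<1/2$, counted with multiplicity. The same holds on a neighborhood of the polydisc. Define $f_0,\dots,f_\nu$ by
$$G_0(x,y)=\prod_{i=1}^\nu\big(e^{\tau x}-e^{\tau\zeta_i(y)}\big)=\sum_{j=0}^\nu f_j(y)\,e^{j\tau x}.$$

The power sums
$$\sum_ie^{j\tau\zeta_i(y)}=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1/2}e^{j\tau\zeta}\,\frac{\partial_\zeta F(\zeta,y)}{F(\zeta,y)}\,d\zeta$$
are holomorphic in $y$. By Newton's identities, so is each $f_j$. For real $y$ the roots are closed under conjugation, so $f_j(y)$ is real. Since $|e^{\tau\zeta_i}|\le2$, we have $|f_j|\le M_j:=\binom\nu j2^{\nu-j}$, and $\sum_jM_j=3^\nu$.

Apply Lemma A.2 to each $f_j$, with $p=2\nu$ and $\lambda=32\nu^2m$, and set
$$G(z)=\sum_{j=0}^\nu\tilde f_j(y)\,e^{j\tau x}.$$
The bounds on the number of terms and on the mass follow.

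Each exponent has the form $j\tau x+\lambda\langle t,y\rangle$. Its modulus is at most $|x|+\lambda\|y\|_1\le\sigma(z)$, and its value at $z=\mathbf 1$ is $j\tau$. This proves part 1.

Since $F(\zeta,0)=\zeta^\nu(1-\zeta)$, all $\zeta_i(0)$ are zero. Thus $G(\mathbf 1)=G_0(1,0)=(e^\tau-1)^\nu\ge\tau^\nu$, which proves part 2.

For part 3, let $z$ be balanced, and suppose first that $\|z\|_1\le1/(32\nu^2)$. Then $\|y\|_1\le\rho/2$ and $|x|<1/2$. So $x$ is one of the roots $\zeta_i(y)$, and $G_0(x,y)=0$. By Lemma A.2,
$$|G(z)|\le\sum_j|\tilde f_j(y)-f_j(y)|\,e^{|x|}\le4\cdot3^\nu(e\sigma(z)/m)^me^{\sigma(z)} .$$
If instead $\|z\|_1>1/(32\nu^2)$, then $\sigma(z)>m$, and the bound $|G(z)|\le2\cdot3^\nu e^{\sigma(z)}$ from part 1 suffices. ∎

It remains to realize balanced vectors as linear functions of a few features.

**Lemma A.4 (Features).** Let $\nu,n,\ell\ge1$ and $L\ge\ell$ be integers. There are $d_0\le(2\nu+1)\ell n^{\nu+1}$, vectors $\psi_j\in\{\pm1\}^{d_0}$ for $j\in[2^L]$, and linear maps $Z_i^b:\mathbb R^{d_0}\to\mathbb R^{2\nu+1}$ for $i\in[2^L]$ and $b\in[\ell]$, with the following properties. Every $z_{ij}^b:=Z_i^b\psi_j$ is balanced, $z_{ii}^b=\mathbf 1$, and
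$$\sum_{b=1}^\ell\|z_{ij}^b\|_1\le13\nu L\,n^{-\nu/2}\qquad\text{for all }i\ne j .$$

*Proof.* For each index $j$, block $b$ and $k\in[\nu]$, draw independent uniform sign vectors $\mathbf u_{j,k}^b$ and $\mathbf v_{j,k}^b$ of lengths $n^{\nu+1-k}$ and $n^k$. Set $\mathbf v_{j,0}^b=\mathbf u_{j,\nu+1}^b=1\in\mathbb R$. Let $\psi_j$ concatenate, over all blocks, the vectors
$$\mathbf u_{j,k}^b\otimes\mathbf v_{j,k}^b\quad(1\le k\le\nu),\qquad\mathbf v_{j,k}^b\otimes\mathbf u_{j,k+1}^b\quad(0\le k\le\nu).$$
These pieces have lengths $n^{\nu+1}$ and $n^\nu$, respectively. The map $Z_i^b$ takes the inner product of each piece in block $b$ with the corresponding piece of $\psi_i$, and divides by its length.

Fix $i,j,b$. Let $u_k$ and $v_k$ be the normalized inner products between the corresponding sign vectors of $i$ and $j$. The coordinates of $z_{ij}^b$ are $p_k=u_kv_k$ and $q_k=v_ku_{k+1}$. Hence $z_{ij}^b$ is balanced, and it equals $\mathbf 1$ if $i=j$.

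Now let $i\neq j$, and put $\bar u_k=n^{(\nu+1-k)/2}u_k$ and $\bar v_k=n^{k/2}v_k$. Bounding each product by half the sum of the squares gives
$$n^{\nu/2}\|z_{ij}^b\|_1\le1+\sum_{k=1}^\nu(\bar u_k^2+\bar v_k^2).$$
Across the blocks, these are $2\nu\ell$ independent standardized sums of random signs. Each such sum $X$ satisfies
$$\mathbb Ee^{X^2/4}=\mathbb Ee^{XY/\sqrt2}\le\mathbb Ee^{Y^2/4}=\sqrt2,$$
where $Y$ is an independent standard normal variable. The total of their squares therefore exceeds $4\nu\ell+8L$ with probability at most $2^{\nu\ell}e^{-\nu\ell-2L}<4^{-L}$. A union bound over pairs completes the proof, since $\ell+4\nu\ell+8L\le13\nu L$. ∎

### A.2 Proof of Theorem 4.1

We first prove a version with explicit parameters.

**Proposition A.5.** Let $\nu,n,m,\ell\ge1$ be integers and let $B>0$. Put
$$L=m\ell,\qquad\tau=\frac{\min\{B,1\}}{\nu\ell},\qquad A=(2\cdot3^\nu)^\ell,\qquad\epsilon=\frac{\tau^{\nu\ell}}{100A}.$$
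Suppose that
$$n^{\nu/2}\ge845\nu^4mL/B,\qquad L\ge100B,\qquad16^{-L}\le\epsilon. \tag{1}$$
Then some softmax ensemble with $H=1$, logit bound $B$, at most $2(2\nu+1)\ell n^{\nu+1}$ features and at most $2[(\nu+1)(m^{2\nu}+1)]^\ell$ base models requires at least $2^L/3-1$ episodes at accuracy $\epsilon$.

*Proof.* Take $G$ from Lemma A.3 and expand
$$\prod_{b=1}^\ell G(z^b)=\sum_{k=1}^{K_0}c_k\exp\Big(\sum_{b}\langle w_k^b,z^b\rangle\Big),$$
omitting zero terms. Here $K_0\le[(\nu+1)(m^{2\nu}+1)]^\ell$ and $0<\|c\|_1\le A$.

*Base models.* For term $k$, create $n_k=\lceil K_0|c_k|/\|c\|_1\rceil$ identical base models. Each gives a Bernoulli reward of mean
$$\frac12+\frac{K_0c_k}{4An_k}\in\Big[\frac14,\frac34\Big]$$
at every action. Their total number $K$ satisfies $K_0\le K\le2K_0$.

*Features and parameters.* There are one state and $2^L$ actions. With $\psi_j$ from Lemma A.4, set
$$\phi(j)=\frac{(\mathbf 1+\psi_j,\ \mathbf 1-\psi_j)}{2d_0}\in\Delta_{2d_0-1}.$$
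Then $\psi_j$ is a linear function of $\phi(j)$. So for each $i$ there is a matrix $W_i$ under which every copy of term $k$ has, at action $j$, the logit
$$\theta_k(i,j)=\sum_b\langle w_k^b,z_{ij}^b\rangle .$$
By Lemma A.3, $0\le\theta_k(i,i)\le\ell\nu\tau=\min\{B,1\}$. For $j\ne i$, Lemma A.4 and (1) give
$$|\theta_k(i,j)|\le\sum_b\sigma(z_{ij}^b)\le845\nu^4mL\,n^{-\nu/2}\le B. \tag{2}$$
Thus $W_i\in\mathcal W_B$.

*Mean rewards.* Under $W_i$, action $j$ has mean reward
$$\bar r_i(j)=\frac12+\frac{K_0\prod_bG(z_{ij}^b)}{4A\sum_kn_ke^{\theta_k(i,j)}} .$$
For $j=i$, the product is at least $\tau^{\nu\ell}$ and the sum in the denominator is at most $2eK_0$. Hence $\bar r_i(i)-1/2\ge\tau^{\nu\ell}/(8eA)\ge4\epsilon$.

For $j\ne i$, part 3 of Lemma A.3, (2) and the arithmetic-geometric mean inequality give
$$\prod_b|G(z_{ij}^b)|\le2^\ell A\,(eB/L)^Le^B .$$
The sum in the denominator is at least $K_0e^{-B}$. Since $\ell\le L$ and $B\le L/100$,
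$$|\bar r_i(j)-1/2|\le2^\ell(eB/L)^Le^{2B}\le\big(2e^{1.02}/100\big)^L\le16^{-L}.$$
Now apply Lemma A.1 with $N=2^L$, $\Delta=4\epsilon$ and $\eta=16^{-L}$. ∎

For example, taking $\nu=\ell=B=1$ and $m\ge100$ gives $\epsilon=1/600$, $K=O(m^2)$, $d=O(m^8)$ and a lower bound of $2^m/4$.

*Proof of Theorem 4.1.* Put $\chi=2\gamma_1+4\gamma_2-2\beta$. The hypotheses give $\chi>0$ and $\gamma_1+\chi<1$. Fix an integer $\nu$ with $\gamma_1+\chi(1+1/\nu)<1$, and set
$$\ell=\lceil d^{\gamma_1}\rceil,\qquad m=\lceil d^{\gamma_2}\rceil,\qquad n=\big\lceil(845\nu^4m^2\ell/B)^{2/\nu}\big\rceil=O(d^{\chi/\nu}).$$
The number of features in Proposition A.5 is $O(d^{\gamma_1+\chi(1+1/\nu)})=o(d)$, and we pad with zeros to dimension $d$. Both $\log K$ and $\log(1/\epsilon)$ are $O(\ell\log d)$.

The first condition in (1) holds by the choice of $n$. For large $d$, the second holds because $\beta<\gamma_1+\gamma_2$, and the third because $\ell\log d=o(L)$. The lower bound follows from $L\ge d^{\gamma_1+\gamma_2}$. If $\gamma_1=0$ and $\beta\ge0$, then $\ell=1$ and $\tau=1/\nu$, so $\epsilon$ depends only on $\nu$. ∎

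### A.3 Key lemmas for the upper bound

We bound the number of iterations by a form of the usual elliptical potential argument.

**Lemma A.6 (Nearly triangular matrices).** Let $Q$ be a $T\times T$ matrix of rank at most $D$ with entries in $[-U,U]$, and let $\eta>0$. Suppose $|Q_{tu}|\le\eta$ for $u>t$, and $|Q_{tt}|\ge\sqrt{2D}\,\eta$ for all $t$. Then $T\le8D^3U^2/\eta^2$.

*Proof.* We may assume that the rank equals $D$. Choose $D$ rows spanning maximal volume. By Cramer's rule, row $t$ is a combination of them with coefficients $a_t\in[-1,1]^D$. Hence $Q_{tu}=\langle a_t,b_u\rangle$, where $b_u\in[-U,U]^D$ is column $u$ restricted to the chosen rows.

Put $\lambda=\eta^2/(DU^2)\le1$ and $\Sigma_t=\lambda I+\sum_{i<t}a_ia_i^\top$. Then $b_t^\top\Sigma_tb_t\le t\eta^2$, so Cauchy–Schwarz gives $a_t^\top\Sigma_t^{-1}a_t\ge2D/t$. Therefore
$$\Big(\frac T{2D}\Big)^{2D}\le\binom{T+2D}{2D}=\prod_{t=1}^T\Big(1+\frac{2D}t\Big)\le\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le\Big(\frac{2T}\lambda\Big)^D,$$
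where the last step uses $\operatorname{tr}\Sigma_{T+1}\le D(\lambda+T)$. Rearranging gives $T\le8D^2/\lambda$. ∎

**Proposition A.7 (General gates).** Suppose that $\omega_k^W\propto\Gamma_k(W\phi)$, where each $\Gamma_k:[-B,B]^K\to[1,\kappa]$ is $\kappa$-Lipschitz in the supremum norm. Suppose also that each $\Gamma_k$ is uniformly within $E$ of a polynomial of total degree at most $m$. Put $D=K\binom{d+m}m$. If
$$9H^2\sqrt D\,E\le\epsilon, \tag{3}$$
then Algorithm 1, with suitable inputs, returns an $\epsilon$-optimal policy with probability at least $1-\delta$ using $\mathrm{poly}(D,d,H,\kappa,1+B,1/\epsilon)\log(2/\delta)$ episodes.

*Proof.* Set
$$\eta=\frac\epsilon{9\sqrt D},\qquad U=H^2\kappa,\qquad T=\lfloor4D^3U^2/\eta^2\rfloor+1 .$$
We identify $W$ with its table of logits. The sets $\mathcal C_t$ are then compact, so the maximum in step 1 is attained whenever they are nonempty. Let $S_t(W)$ be the expectation of $\xi_t(W)$ given the earlier iterations.

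*Two identities.* The conditional mean of $r_h+V_{W_t,h+1}(s_{h+1})$ is the $\omega^{W^*}$-average of the base models' predictions. Hence $S_t(W^*)=0$. At $W=W_t$, the Bellman equation makes the sum telescope to $\xi_t(W_t)=V_{W_t,1}(s_1)-\sum_hr_h$. Thus $S_t(W_t)$ is $v_{W_t}$ minus the true value of $\pi_{W_t}$.

*Concentration.* We have $|e_{h,k}|\le H$, and each denominator is at least $K$. So $\xi_t$ is bounded by $U$ and is $U$-Lipschitz in the supremum norm on logit tables. These tables form a ball of radius $B$ in a normed space of dimension at most $dK$. The ball has an $\eta/(4U)$-net of size at most $(1+8BU/\eta)^{dK}$. By Hoeffding's inequality and a union bound, a batch size
$$n_{\rm ep}=O\Big(\frac{U^2}{\eta^2}\Big[dK\log\Big(1+\frac{8BU}\eta\Big)+\log\frac{2T}\delta\Big]\Big)$$
ensures $\sup_W|\widehat S_t(W)-S_t(W)|\le\eta$ in every iteration, with probability at least $1-\delta$. We work on this event.

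*Correctness.* The parameter $W^*$ is never removed, so $v_{W_t}\ge v_{W^*}$. If the algorithm returns in iteration $t$, its suboptimality is at most $S_t(W_t)\le3\epsilon/4+\eta\le\epsilon$.

*Termination.* Suppose that all $T$ iterations pass without a return. Define $\widetilde S_t$ from $S_t$ by replacing each $\Gamma_k$ in the numerator by its approximating polynomial. By (3), $|\widetilde S_t-S_t|\le H^2E\le\eta$.

Each polynomial, evaluated at $W\phi$, is a combination of the $\binom{d+m}m$ monomials in $\phi$ of degree at most $m$, with coefficients depending only on $W$. Hence the matrix $Q_{tu}=\widetilde S_t(W_u)$ has rank at most $D$. Its entries are at most $2U$ in modulus. For $u>t$ we have $W_u\in\mathcal C_t$, so $|Q_{tu}|\le3\eta$. Also
$$Q_{tt}\ge3\epsilon/4-2\eta\ge\epsilon/2\ge\sqrt{2D}\cdot3\eta .$$
Lemma A.6 gives $T\le32D^3U^2/(9\eta^2)$, a contradiction. The algorithm therefore returns within $Tn_{\rm ep}$ episodes. ∎

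### A.4 Proof of Theorem 4.2

Apply Proposition A.7 with $\Gamma_k(z)=e^{B+z_k}$ and $\kappa=e^{2B}$. Put
$$\gamma=3\alpha-1-2\beta>0,\qquad J=\frac{81KH^4}{\epsilon^2},\qquad m=\Big\lceil d^\alpha+\frac{2\log J}{\gamma\log d}\Big\rceil .$$
Since $\alpha<1$, we have $\beta<(3\alpha-1)/2<\alpha$, and so $B\le d^\alpha\le m$. The Taylor polynomial of degree $m$ has error
$$E\le\frac{e^{2B}B^{m+1}}{(m+1)!}\le\Big(\frac{e^3B}m\Big)^m\le\big(e^3d^{\beta-\alpha}\big)^m .$$
Moreover, $\binom{d+m}m\le(e(1+d/m))^m\le(2ed^{1-\alpha})^m$. For all $d$ above a threshold depending only on $\alpha$ and $\beta$,
$$\binom{d+m}mE^2\le\big(2e^7d^{-\gamma}\big)^m\le d^{-\gamma m/2}\le\frac1J ,$$
which is condition (3). Finally,
$$D\le Kd^{2m}\le Kd^{2d^\alpha+2}J^{4/\gamma}\qquad\text{and}\qquad\kappa\le e^{2d^\alpha}.$$
Substituting these bounds into Proposition A.7 proves the theorem. ∎
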